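# Logarithmic versus Polynomial Worst-case Rates for Mean-CVaR Quota-share Reinsurance with Many Lines and α-Mixing Claims

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Weng and Zhang proposed a linear programming model and a kernel-based model for choosing quota-share treaties on $p$ lines from $T$ observations. They proved both consistent for fixed $p$ under polynomial α-mixing. This paper studies the excess Conditional Value-at-Risk (CVaR) per line of the selected treaty, in the worst case over all $p$. We assume uniform versions of their moment, mixing and density conditions, and a profit target bounded away from its extremes.

For the linear programming model the worst-case rate is logarithmic. The excess is at most of order $(\log T)^{-2}$ in probability. For arbitrarily fast polynomial mixing and every large $T$, there is an example with bounded claims and $O(\log^4T)$ lines in which, with probability at least $1/3$, every solution has an excess of order at least $(\log T)^{-5}$. The Gaussian kernel with any polynomially decreasing bandwidth fails on the same example.

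In contrast, a positive kernel with tails of exact order $|u|^{-1-\omega}$, $\omega>1$, and bandwidth $pT^{-\gamma}$ attains a polynomial rate whenever $0<\gamma\omega<1/2$. If $\gamma\omega>1/2$, the logarithmic lower bound returns once the order of the moment condition is close enough to two. The latter case includes every nonnegative kernel and every bandwidth admitted by the original consistency theorem.

**Keywords:** Quota-share reinsurance, Mean-CVaR, Lower bound, Empirical risk minimization, Kernel estimation, α-mixing process

## 1. Introduction

An insurer that reinsures several lines of business has to choose the ceded shares without knowing the joint law of its claims. Empirical reinsurance models (Tan and Weng, 2014) therefore optimize over past claims directly. Sun, Weng and Zhang (2017) gave two such models for minimizing CVaR under an expected profit constraint. One uses the empirical measure and is a linear program. The other smooths the objective with a kernel. Both are consistent when the claims have more than two moments and are α-mixing at a polynomial rate. In their simulations the kernel-based model has a slight advantage, and the shape of the kernel is treated as unimportant.

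This agrees with what is known about smoothing. Scaillet (2004) studied kernel estimators of CVaR, and Chen (2008) showed that they bring no first-order gain in accuracy. In quantile regression the gain is of higher order (Fernandes et al., 2021).

A natural next step is to strengthen consistency to a rate that remains useful when there are many lines. For independent data, symmetrization and contraction bound the excess CVaR per line by order $T^{-1/2}$, whatever the value of $p$ (Bartlett and Mendelson, 2002). Under polynomial β-mixing, blocking (Yu, 1994) still gives a polynomial rate. Mulumudi et al. (2026) give upper and minimax lower bounds for heavy-tailed CVaR minimization under independence and fast β-mixing. Under α-mixing, empirical process theory provides sufficient conditions for convergence; see Andrews and Pollard (1994), Ben Hariz (2005) and, for geometric rates, Dedecker et al. (2026).

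In the present paper we show that this step is impossible for the linear programming model under polynomial α-mixing. For the kernel-based model it depends on the tails of the kernel. Under the uniform conditions of Assumption 2.1, the results are as follows.

First, the worst-case excess CVaR per line of the linear programming model lies between the orders $(\log T)^{-5}$ and $(\log T)^{-2}$ (Propositions 3.1 and 4.1). The lower bound uses bounded claims and $O(\log^4T)$ lines, so no bound of the form $Cp^{C}T^{-\epsilon}$ can hold. The optimal value reported by the model is nevertheless accurate to order $T^{-1/2}$ per line.

Second, a kernel with polynomial tails and a sufficiently wide bandwidth gives a polynomial rate, uniformly in $p$ (Proposition 4.2). With four moments, the Student $t_3$ kernel guarantees accuracy $\epsilon$ from $O(\epsilon^{-10})$ observations. The same guarantee for the linear programming model requires $\exp(\Omega(\epsilon^{-1/5}))$ observations.

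Third, for kernel tails of order $|u|^{-1-\omega}$ and bandwidth $pT^{-\gamma}$, the critical value for a polynomial rate under all the admitted moment conditions is $\gamma\omega=1/2$ (Corollary 4.1). Sun et al. require $Th^4\to0$ for the bandwidth $h$, and $\omega>2$. These conditions lie on the slow side of the threshold.

The closest lower bounds come from stochastic convex optimization with independent data. Shalev-Shwartz et al. (2009) and Feldman (2016) showed that empirical minimizers can fail. Burla and Livni (2026) made all of them fail in dimension linear in the sample size. They let the sample point to a bad minimizer, an idea that we also use. Those examples have dimension at least linear in $T$, and their losses are not functions of a single linear form. Ours has polylogarithmic dimension and the ordinary CVaR loss, and the failure is caused by dependence. We know of no earlier superpolynomial separation between the empirical and smoothed models.

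Section 2 states the models and assumptions. Section 3 proves the lower bound, Section 4 proves the upper bounds, and Section 5 concludes. Appendix A contains technical lemmas and Appendix B the deferred proofs.

## 2. Mean-CVaR Quota-share Reinsurance Models

### 2.1. Theoretical Model

Let $X\in[0,\infty)^p$ be the claim vector, with mean $\mu$. A treaty $c\in[0,1]^p$ cedes the share $c_i$ of line $i$. With insurance loadings $\beta_i$ and reinsurance loadings $\theta_i$, the retained loss and the expected profit are
$$L(c,X)=\sum_{i=1}^p(1-c_i)X_i,\qquad \Psi(c)=\sum_{i=1}^p(\beta_i-\theta_ic_i)\mu_i .$$
Fix a level $\alpha\in(0,1)$. The CVaR of the insurer's net loss is
$$R(c)=\mathrm{CVaR}_\alpha(L(c,X))-\mathbb E L(c,X)-\Psi(c),\tag{2.1}$$
where $\mathrm{CVaR}_\alpha(L)=\min_{q\ge0}\{q+(1-\alpha)^{-1}\mathbb E(L-q)^+\}$ for $L\ge0$ (Rockafellar and Uryasev, 2002). For a profit target $P$, put
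$$\aleph_P=\{c\in[0,1]^p:\Psi(c)=P\},\qquad R^*=\min_{c\in\aleph_P}R(c),\qquad \mathrm{Reg}(c)=\frac{R(c)-R^*}{p}.$$
We call $\mathrm{Reg}(c)$ the regret of $c$. Division by $p$ puts portfolios of different sizes on one scale.

### 2.2. Nonparametric Models

Throughout, a kernel $K$ is a continuous symmetric probability density with a finite first moment. Define
$$\varphi_0(y)=y^+,\qquad \varphi_h(y)=\int(y-hu)^+K(u)\,du\quad(h>0).$$
These functions are convex, nondecreasing and 1-Lipschitz. By symmetry,
$$\varphi_h(y)-y^+=\int(hu-|y|)^+K(u)\,du\in\Big[0,\ h\int|u|K(u)\,du\Big].\tag{2.2}$$

Given claim vectors $X_1,\dots,X_T$, write $L_t=L(c,X_t)$, and let $\bar L$ be their average. Define $\hat\Psi$ and $\hat\aleph_P$ by replacing $\mu$ with the sample mean $\bar X$. The models of Sun et al. minimize
$$\hat Q_h(c,q)=q+\frac1{(1-\alpha)T}\sum_{t=1}^T\varphi_h(L_t-q)-\bar L-\hat\Psi(c)\tag{2.3}$$
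over $\hat\aleph_P\times[0,\infty)$. The case $h=0$ is the *linear programming model*, and $h>0$ is the *kernel-based model*. A solution is denoted by $(\hat c,\hat q)$.

### 2.3. Assumptions

For a stationary sequence, $\alpha(k)$ is the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over all $t$, all events $E$ determined up to time $t$, and all events $E'$ determined from time $t+k$ on.

**Assumption 2.1.** Fix $s>2$, $b>s/(s-2)$ and $M\ge\max(100,2^b)$. The class $\mathcal P(s,b,M)$ consists of all instances, with any number $p$ of lines, that satisfy the following conditions.

- **(A1)** The claim process is strictly stationary, and each coordinate has $L^s$ norm at most $M$.
- **(A2)** $\alpha(k)\le Mk^{-b}$ for all $k\ge1$.
- **(A3)** For $c\in\aleph_P$, the loss $L(c,X)$ has a continuously differentiable density that is positive at its $\alpha$-quantile. The density and its derivative are bounded by $M$.
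- **(A4)** $0<\beta_i<\theta_i\le1$, and $\Psi(\mathbf 1)+p/M\le P\le\Psi(\mathbf 0)-p/M$.

Conditions (A1)–(A3) are (C1)–(C3) of Sun et al. with the constants held fixed. Condition (A4) is a uniform version of their requirement that the profit target be interior.

## 3. A Lower Bound for the Nonparametric Models

The example contains a large family of treaties, each of which occasionally suffers an extra loss. With probability at least $1/3$, one of them escapes this loss throughout the sample. A single observation then draws the optimizer to that treaty. The difficulty is to arrange this under (A2).

### 3.1. A Mixing Sequence with a Hidden Linear Constraint

We identify the field $\mathbb F=\mathbb Z/3\mathbb Z$ with $\{-1,0,1\}$. For $\xi,x\in\mathbb F^d$, the product $\xi\cdot x$ is computed in the integers.

**Lemma 3.1.** *Fix $b>0$. For every large $T$ there are an integer $d\asymp\log^2T$ and a strictly stationary sequence $O_t=(x_t,I_t,\xi_t)\in\mathbb F^d\times\{0,1\}\times\mathbb F^d$, $t\in\mathbb Z$, with the following properties.*

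*(a) The $I_t$ are independent Bernoulli$(1/T)$ variables. Given all of them, $\xi_t$ is uniform when $I_t=1$. Each $x_t$ is independent of the sequence $(I_j)$ and takes every nonzero value with probability at least $3^{-d}/2$.*

*(b) If $\tau$ is the only time in $\{1,\dots,T\}$ with $I_\tau=1$, then $\xi_\tau\cdot x_t\equiv0\pmod 3$ for all $1\le t\le T$.*

*(c) The mixing coefficients satisfy $\alpha_O(n)\le(n+1)^{-b}$ for all $n\ge1$.*

**Proof.** See Appendix B. □

### 3.2. The Claim Process

Put $m=(2d+2)^2$ and $p=2m$, so that $p\asymp\log^4T$. For $x\in\mathbb F^d$, let $\tilde x=(x,x,-1,-1)$. For $\xi\in\mathbb F^d$, fix $\sigma,\sigma'\in\{\pm1\}^d$ with $\sigma+\sigma'=2\xi$, and let $\tilde\xi=(\sigma,\sigma',1,1)$. The real vectors
$$\Phi(x)=\tilde x\otimes\tilde x\in\{-1,0,1\}^m,\qquad u(\xi)=\tilde\xi\otimes\tilde\xi\in\{\pm1\}^m$$
satisfy
$$\langle u(\xi),\Phi(x)\rangle=4(\xi\cdot x-1)^2.\tag{3.1}$$
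This is at least $4$ when $\xi\cdot x\equiv0\pmod3$, and it vanishes when $\xi\cdot x=1$.

Let $\nu=\min(\alpha,1-\alpha)/100$. Take i.i.d. Bernoulli$(\nu)$ variables $\eta_t$, and i.i.d. variables $N_t$ with density $\frac{15}4(1-16y^2)^2$ on $(-\frac14,\frac14)$. The three sequences $O$, $\eta$ and $N$ are independent. Let $B$ be either $1$ or $T^{1/s}$. Define $S_t\in\mathbb R$ and $Y_t\in\mathbb R^m$ by the following table.

| Type of period | Condition | $S_t-N_t/m$ | $Y_t$ |
|---|---|---|---|
| signal | $I_t=1$ | $10B$ | $-B\,u(\xi_t)$ |
| test | $I_t=0$, $(\eta_{t-1},\eta_t)=(0,1)$ | $6+2/m$ | $-\Phi(x_t)$ |
| mirror | $I_t=0$, $(\eta_{t-2},\eta_{t-1})=(0,1)$ | $2$ | $\Phi(x_{t-1})$ |
| ordinary | otherwise | $6$ | $0$ |

Mirror periods cancel the effect of test periods on the sample mean of $Y_t$. The instance is
$$X_t=(S_t\mathbf 1+Y_t,\ S_t\mathbf 1-Y_t),\qquad\beta_i=0.05,\quad\theta_i=0.1,\quad P=0.$$

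Split a treaty into two halves, $c=(c^+,c^-)$. Put $a=\sum_i(1-c_i)$ and $u=c^--c^+\in[-1,1]^m$. Then
$$L_t=aS_t+\langle u,Y_t\rangle,\qquad\Psi(c)=0.1\,(\mathbb EL_t-m\mathbb ES_t),\qquad\hat\Psi(c)=0.1\,(\bar L-m\bar S).\tag{3.2}$$
Every pair $(a,u)$ with $|a/m-1|+\|u\|_\infty\le1$ arises from a treaty, namely $1-c_i^\pm=a/(2m)\pm u_i/2$.

Note that $Bm/T$ tends to zero polynomially fast. For large $T$, every treaty with $|a-m|\le Bm/T$ therefore satisfies
$$\begin{aligned}
&|L_t-6m|\le\tfrac13&&\text{in ordinary periods},\\
&|L_t-6m-2+\langle u,\Phi(x_t)\rangle|\le\tfrac13&&\text{in test periods},\\
&L_t\le3m+1&&\text{in mirror periods},\\
&L_t\ge8m&&\text{in signal periods}.
\end{aligned}\tag{3.3}$$

**Lemma 3.2.** *For large $T$, the instance belongs to $\mathcal P(s,b,M)$. Moreover, $\|\mathbb EY_t\|_\infty\le B/T$ and $5\le\mathbb ES_t\le7$. If $B=1$, all claims lie in $[0,12]$.*

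**Proof.** See Appendix B. □

### 3.3. Failure of All Empirical Solutions

**Proposition 3.1.** *There is a constant $C=C(\alpha,b)$ with the following property. For every large $T$, the class $\mathcal P(s,b,M)$ contains an instance with $p\le C\log^4T$ in which, with probability at least $1/3$,*
$$\mathrm{Reg}(\hat c)\ge\frac1{C\log^5T}$$
*holds for*

*(a) every solution of the linear programming model;*

*(b) every solution of the kernel-based model, simultaneously for all $0<h\le pT^{-\gamma}$, provided that $K(u)\le C_K(1+|u|)^{-1-\omega}$ with $\omega>1$ and $\gamma\omega>1-1/s$.*

*In (a), and in (b) when $\gamma\omega>1$, the claims can be taken in $[0,12]$. How large $T$ must be depends on $\alpha,s,b$ and, in (b), on $C_K,\omega,\gamma$.*

**Proof.** Use $B=1$ for the assertions about bounded claims, and $B=T^{1/s}$ otherwise. Uniformly over the bandwidths considered, including $h=0$, we have $h\to0$. By (2.2),
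$$T\sup_{|y|\ge1}\{\varphi_h(y)-y^+\}=O(Th^\omega)=o(B).\tag{3.4}$$

*Step 1: the event.* Consider the event on which the following hold.

- There is exactly one signal period $\tau$ in $\{1,\dots,T\}$, and $\xi_\tau\ne0$.
- $(\eta_{t-1},\eta_t)\ne(0,1)$ for $t\in\{0,\tau-1,\tau,T\}$.
- The number of test periods in the sample lies between $\nu T/2$ and $2\nu T$.

Its probability is at least $e^{-1}(1-4\nu)-o(1)>1/3$. We work on this event and put $u^*=u(\xi_\tau)$.

Test and mirror periods pair off, so $\sum_tY_t=-Bu^*$. Let $\Sigma=\sum_tS_t\in[T,7T]$. By (3.2), a treaty is in $\hat\aleph_P$ exactly when
$$a=m+B\langle u,u^*\rangle/\Sigma.\tag{3.5}$$
In particular, (3.3) applies to it. On $\hat\aleph_P$ both $\bar L$ and $\hat\Psi$ are constant. Hence $(\hat c,\hat q)$ minimizes
$$J(c,q)=(1-\alpha)Tq+\sum_{t=1}^T\varphi_h(L_t-q).$$

At least $(1-4\nu)T-1$ periods are ordinary. By (3.3) and $h\to0$, the slope of $J$ in $q$ is at most $(4\nu-\alpha+o(1))T<0$ for $q\le6m-\frac12$. For $q\ge7m+3$ it is at least $(1-\alpha-o(1))T>0$. Thus
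$$6m-\tfrac12\le\hat q\le7m+3.\tag{3.6}$$

*Step 2: every solution is close to $u^*$.* Let $(\hat a,\hat u)$ correspond to $\hat c$, and suppose that $\langle\hat u,u^*\rangle\le m-\frac14$. Take $u'=(1-\frac1{8m})u^*$ and define $a'$ by (3.5). Since $B/T\le1/(8m)$, this gives a treaty $c'\in\hat\aleph_P$. We have
$$\Delta:=\langle u'-\hat u,u^*\rangle\ge\tfrac18,\qquad a'-\hat a=B\Delta/\Sigma.$$
We compare the terms of $J(c',\hat q)$ with those of $J(\hat c,\hat q)$.

In an ordinary period, the term increases by at most $B\Delta S_t/\Sigma$.

In the signal period, both losses exceed $\hat q+1$. The term therefore changes by $B\Delta S_\tau/\Sigma-B\Delta$, up to the smoothing error in (3.4).

In a test period, Lemma 3.1(b) and (3.1) give $\langle u^*,\Phi(x_t)\rangle\ge4$. By (3.3) and (3.6), $L(c',X_t)\le6m-\frac32\le\hat q-1$. The same inequality holds in mirror periods. In these periods the term for $c'$ consists of the smoothing error alone, while the term for $\hat c$ is nonnegative.

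Adding the terms gives
$$J(c',\hat q)-J(\hat c,\hat q)\le-\frac{B\Delta}{\Sigma}\sum_{t\ \text{test or mirror}}S_t+o(B)\le-\frac{\nu B}{24}+o(B)<0.$$
This contradicts optimality. Since $u^*$ is a sign vector and $\hat u\in[-1,1]^m$, we conclude that
$$\|\hat u-u^*\|_1=m-\langle\hat u,u^*\rangle<\tfrac14.\tag{3.7}$$

*Step 3: the true risk.* Hold the sample fixed. Let $X$, with its type and its variables $x$ and $N$, be a new draw from the stationary law.

The four coordinates of $\Phi(x)$ formed from the last two entries of $\tilde x$ always equal $1$. Let $u^\circ$ equal $3/4$ on these coordinates and $0$ elsewhere, so that $\langle u^\circ,\Phi(x)\rangle=3$ for all $x$. Put $a^\circ=m-\langle u^\circ,\mathbb EY_t\rangle/\mathbb ES_t$. By Lemma 3.2, $|a^\circ-m|\le Bm/T$, and $(a^\circ,u^\circ)$ defines a treaty $c^\circ\in\aleph_P$.

Write $\hat L=L(\hat c,X)$ and $L^\circ=L(c^\circ,X)$. Both have mean $m\mathbb ES_t+O(Bm/T)$. Hence (2.1) and (3.2) give
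$$R(\hat c)-R^*\ge\mathrm{CVaR}_\alpha(\hat L)-\mathrm{CVaR}_\alpha(L^\circ)-O(Bm/T).\tag{3.8}$$

By (3.3), $L^\circ$ is largest in signal periods and next largest in ordinary periods. Its upper tail event of probability $1-\alpha$ thus has the form
$$E_0=\{\text{signal}\}\cup\{\text{ordinary},\ N>y_0\}.$$
In ordinary periods $|\hat L-L^\circ|=O(Bm/T)$. In signal periods, which have probability $1/T$, the difference is $O(Bm)$. So $\mathbb E[|\hat L-L^\circ|;E_0]=O(Bm/T)$.

Now let $E_1=\{\text{test},\ \xi_\tau\cdot x=1\}$. For uniform $x$, the product $\xi_\tau\cdot x$ is a sum of between $1$ and $d$ independent uniform variables on $\{-1,0,1\}$. The local limit theorem and Lemma 3.1(a) give $\mathbb P(E_1)\ge\nu/(C_1\sqrt d)$ for an absolute constant $C_1$. Also $\mathbb P(E_1)\le\nu<1-\alpha-1/T$.

On $E_1$, relations (3.1), (3.3) and (3.7) give $\hat L\ge6m+\frac43$. This exceeds every ordinary value of $\hat L$ by at least $1$. Form an event $E$ from $E_0$ by removing an ordinary part of probability $\mathbb P(E_1)$ and adding $E_1$. Since $\mathbb P(E)=1-\alpha$,
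$$(1-\alpha)\mathrm{CVaR}_\alpha(\hat L)\ge\mathbb E[\hat L;E]\ge(1-\alpha)\mathrm{CVaR}_\alpha(L^\circ)+\mathbb P(E_1)-O(Bm/T).$$
By (3.8), $R(\hat c)-R^*$ is at least of order $d^{-1/2}\asymp1/\log T$. Division by $p\asymp\log^4T$ completes the proof. □

**Remark 3.1.** Part (b) allows the bandwidth to depend on the data. For the Gaussian kernel and for kernels of compact support, $\omega$ is arbitrary, so the bounded example works for every $\gamma>0$. This covers the rule $h=1.06\,\hat\sigma T^{-1/3}$ of Sun et al., because the sample standard deviation $\hat\sigma$ of the retained loss is $O(p)$.

## 4. Convergence Rates of the Nonparametric Models

We write $V_T=O_u(v_T)$ if, for every $\epsilon>0$, there are $C$ and $T_0$ with the following property. For all $T\ge T_0$ and all instances in $\mathcal P(s,b,M)$, with probability at least $1-\epsilon$, solutions exist and $|V_T|\le Cv_T$ holds for all of them. No constant in this section depends on $p$.

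### 4.1. Preliminaries

Fix a deterministic $h$ with $\bar h=h/p\in[0,1]$. Put
$$z=\Big(\frac{\mathbf 1-c}{\sqrt p},\frac qp\Big),\qquad Z=\Big(\frac X{\sqrt p},-1\Big),\qquad\rho=\|Z\|\ge1.$$
Then $(L-q)/p=\langle z,Z\rangle$, and (A1) gives $\|\rho\|_s\le M+1$. Define
$$f(z,X)=\frac qp+\frac{\varphi_{\bar h}(\langle z,Z\rangle)}{1-\alpha}-\frac1p\sum_i(1-c_i+\beta_i-\theta_ic_i)X_i .$$
This function is convex and $C\rho$-Lipschitz in $z$. Let $\mathsf E$ and $\mathsf E_T$ denote integration in $X$ under the stationary law and the empirical measure, with $z$ held fixed. Then $\hat Q_h/p=\mathsf E_Tf$.

Let $z_0$ minimize $\mathsf Ef$ over $\aleph_P\times[0,\infty)$, and let $\hat z$ correspond to $(\hat c,\hat q)$. The gradient $g_0(X)=\nabla f(z_0,X)$ exists almost surely; for $h=0$ this follows from (A3). Put
$$\mathcal B(z,X)=f(z,X)-f(z_0,X)-\langle g_0(X),z-z_0\rangle\ge0.$$

**Lemma 4.1.** *There is a constant $C_0$ such that $\|z_0\|\le C_0$ and, with probability tending to one uniformly over the class, $\|\hat z\|\le C_0$ for all solutions. Each of the quantities*
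$$\frac{\Psi(\hat c)-P}p,\qquad\mathsf E_Tf(\hat z)-\mathsf Ef(z_0),\qquad\mathsf E_T\mathcal B(\hat z)$$
*is $O_u(T^{-1/2})$. Moreover,*
$$|\mathrm{Reg}(\hat c)|\le\mathsf E\mathcal B(\hat z)+C\bar h+O_u(T^{-1/2}).$$

**Proof.** See Appendix B. □

The lemma needs concentration only at the single point $z_0$. Steinwart et al. (2009) use this device for regularized learning from dependent data. What remains is to pass from $\mathsf E_T\mathcal B$ to $\mathsf E\mathcal B$, and here the two models differ.

### 4.2. Convergence Results

**Proposition 4.1.** *Under Assumption 2.1, the linear programming model satisfies*
$$\mathrm{Reg}(\hat c)=O_u(\log^{-2}T),\qquad\frac{\hat Q_0(\hat c,\hat q)-R^*}p=O_u(T^{-1/2}).$$

**Proof.** The second claim is contained in Lemma 4.1. For the first, we approximate by polynomials and pass to tensor powers, as in Shalev-Shwartz et al. (2011). Put
$$V=-\operatorname{sign}(\langle z_0,Z\rangle)\,Z/\rho,\qquad y=\langle\hat z,V\rangle/C_0\in[-1,1].$$
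Considering the two signs separately gives $\mathcal B(\hat z,X)=C_0\rho\,y^+/(1-\alpha)$.

Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$, and write
$$\Pi_k(y)=k^{-2}\mathrm{Ch}_k(1+y)=\sum_{j=0}^ka_jy^j.$$
All roots of $\Pi_k$ are negative, so $a_j\ge0$. Also $a_0=k^{-2}$, $a_1=1$, $\sum_ja_j\le4^k$, and $|\Pi_k|\le k^{-2}$ on $[-1,0]$. Hence
$$y^+-k^{-2}\le\Pi_k(y)\le k^{-2}+4^ky^+\qquad(|y|\le1).$$
Since $y^j=\langle(\hat z/C_0)^{\otimes j},V^{\otimes j}\rangle$,
$$|(\mathsf E-\mathsf E_T)\rho\,\Pi_k(y)|\le\sum_ja_j\|(\mathsf E-\mathsf E_T)\rho V^{\otimes j}\|.$$
By Lemma A.1, the right side has expectation at most $C4^kT^{-1/2}$. Therefore
$$\mathsf E\rho y^+\le k^{-2}(\mathsf E\rho+\mathsf E_T\rho)+4^k\,\mathsf E_T\rho y^++O_u(4^kT^{-1/2}).$$
By Lemma 4.1 this is $O_u(k^{-2}+4^kT^{-1/2})$. Take $k=\lfloor(\log T)/6\rfloor$, so that $4^k\le T^{1/4}$, and apply the last inequality of Lemma 4.1. □

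**Proposition 4.2.** *Suppose that Assumption 2.1 holds and that $K(u)\ge c_K(1+|u|)^{-1-\omega}$, with $c_K>0$ and $\omega>1$. Let $h=pT^{-\gamma}$ with $0<\gamma\omega<1/2$. Then the kernel-based model satisfies*
$$\mathrm{Reg}(\hat c)=O_u\big(T^{-\gamma}+T^{-\kappa(1/2-\gamma\omega)}\big),\qquad\kappa=\min\Big\{\frac12,\ \frac{s-1}{s-1+\omega}\Big\}.$$

**Proof.** The tails of the kernel give curvature everywhere:
$$\varphi_{\bar h}''(v)=K(v/\bar h)/\bar h\ge c_K\bar h^\omega(\bar h+|v|)^{-1-\omega}.$$
On the segment between $z_0$ and $\hat z$ we have $|\langle z,Z\rangle|\le C_0\rho$. Put $y=|\langle\hat z-z_0,Z\rangle|/\rho\le2C_0$. Taylor's formula and $0\le\varphi_{\bar h}'\le1$ give
$$C^{-1}\bar h^\omega\rho^{1-\omega}y^2\le\mathcal B(\hat z,X)\le\frac{\rho y}{1-\alpha}.$$
By Lemma 4.1, $\mathsf E_T\rho^{1-\omega}y^2=O_u(T^{\gamma\omega-1/2})$.

The function $\rho^{1-\omega}y^2$ is a quadratic form in $\hat z-z_0$. Its matrix $\rho^{-1-\omega}Z\otimes Z$ has Frobenius norm at most $1$. Applying Lemma A.1 to this matrix shows that $\mathsf E\rho^{1-\omega}y^2=O_u(T^{\gamma\omega-1/2})$ as well.

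Since $y^{1-2\kappa}$ is bounded, Hölder's inequality gives
$$\mathsf E\rho y\le C\big(\mathsf E\rho^{1-\omega}y^2\big)^\kappa\Big(\mathsf E\rho^{(1+\kappa(\omega-1))/(1-\kappa)}\Big)^{1-\kappa}.$$
The exponent of $\rho$ in the last factor is at most $s$. Lemma 4.1 now gives the result. □

For $s\ge4$, the Student $t_3$ kernel has $\omega=3$ and $\kappa=1/2$. The choice $\gamma=1/10$ then gives regret $O_u(T^{-1/10})$.

**Corollary 4.1.** *(a) Let $K(u)\asymp(1+|u|)^{-1-\omega}$ with $\omega>1$, and let $h=pT^{-\gamma}$ with $\gamma>0$. If $\gamma\omega<1/2$, the kernel-based model has a uniform polynomial rate on every class $\mathcal P(s,b,M)$. If $\gamma\omega>1/2$, it obeys the lower bound of Proposition 3.1 on every class with $s$ sufficiently close to $2$.*

*(b) The same lower bound holds, for $s$ sufficiently close to $2$, for every nonnegative kernel and every bandwidth sequence satisfying (C4)–(C6) of Sun et al.*

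**Proof.** Part (a) follows from Propositions 3.1 and 4.2, since $1-1/s\downarrow1/2$ as $s\downarrow2$. In (b), the conditions give $h=o(T^{-1/4})$ and $K(u)\le C(1+|u|)^{-1-\omega}$ for some $\omega>2$. Apply Proposition 3.1 with $\gamma=1/4$. □

## 5. Concluding Remarks

Under polynomial α-mixing, and in the worst case over the number of lines, the two nonparametric models can be far apart. The linear programming model estimates the best CVaR at the usual rate, yet the risk of its treaty approaches that value only logarithmically. A kernel with polynomial tails and a wide bandwidth removes the problem, because observations far from the Value-at-Risk then contribute curvature.

The example is artificial and changes with $T$. It limits what can be proved from the assumptions and does not contradict consistency for a fixed process.

Three questions remain open. The exact power of $\log T$ for the linear programming model is only located between $2$ and $5$. For a fixed moment order $s$, the range $1/2\le\gamma\omega\le1-1/s$ is undecided. We also do not know whether the exponent in Proposition 4.2 is optimal.

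## Appendix A: Technical Lemmas

The first lemma is standard; compare Dehling and Philipp (1982).

**Lemma A.1.** *Under Assumption 2.1, every function $g$ with values in a Euclidean space satisfies*
$$\mathbb E\|(\mathsf E_T-\mathsf E)g\|^2\le CT^{-1}(\mathsf E\|g\|^s)^{2/s},$$
*where $C$ depends only on $s$, $b$ and $M$.*

**Proof.** For real $g$, the inequality of Davydov (1968) bounds the covariance at lag $k$ by $C\alpha(k)^{1-2/s}\|g\|_s^2$. This is summable because $b(1-2/s)>1$. In general, apply the real case to $\langle G,g\rangle$, where $G$ is an independent standard Gaussian vector. Then average over $G$ and use Jensen's inequality. □

A *flag* $W$ in $\mathbb F^D$ is a chain of subspaces $0=W_0\subset W_1\subset\dots\subset W_D$ with $\dim W_i=i$. A vector in $W_i\setminus W_{i-1}$ has *depth* $i$. Let $G_W$ be the group of invertible linear maps preserving every $W_i$. It acts transitively on the vectors of each depth.

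For a finite-dimensional $\mathbb F$-space $H$, the characters of $\mathrm{Hom}(\mathbb F^D,H)$ are
$$A\mapsto\exp\big(2\pi\mathrm i\operatorname{tr}(A\Lambda)/3\big),\qquad\Lambda\in\mathrm{Hom}(H,\mathbb F^D).$$
We denote the corresponding Fourier coefficients of $f$ by $\hat f(\Lambda)$.

**Lemma A.2.** *Let $W$ and $U$ be flags with*
$$\dim(W_i\cap U_j)\le(\max(i,j)-r)^+\quad\text{for all }i\le D,\ j\le j_0.$$
*Let $f,g:\mathrm{Hom}(\mathbb F^D,H)\to[0,1]$ be invariant under right multiplication by $G_W$ and $G_U$, respectively. Suppose that $g(A)$ depends only on the restriction of $A$ to $U_{j_0}$. Then, for uniform $A$,*
$$|\mathrm{Cov}(f(A),g(A))|\le2D^23^{-r/2}.$$

**Proof.** The coefficients $\hat f$ are constant on the orbits $G_W\Lambda$, and the coefficients $\hat g$ are constant on the orbits $G_U\Lambda$. Also, $\hat g(\Lambda)=0$ unless the range of $\Lambda$ lies in $U_{j_0}$.

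Let $\mathcal S_{ij}$ be the set of nonzero $\Lambda$ for which $W_i$ and $U_j$ are the smallest members of the two flags containing the range. The covariance equals
$$\sum_{i\le D,\ j\le j_0}\ \sum_{\Lambda\in\mathcal S_{ij}}\hat f(\Lambda)\overline{\hat g(\Lambda)}.$$

Suppose that $i\ge j$ and $\Lambda\in\mathcal S_{ij}$. Then $W_i\cap U_j\ne0$, so its dimension is at most $i-r$. The range of $\Lambda$ contains a vector $v$ of $W$-depth $i$. For uniform $\Gamma\in G_W$, the vector $\Gamma v$ is uniform among the $2\cdot3^{i-1}$ vectors of that depth. Hence at most a fraction $\frac32\,3^{-r}$ of the orbit $G_W\Lambda$ lies in $\mathcal S_{ij}$. Parseval's identity gives
$$\sum_{\Lambda\in\mathcal S_{ij}}|\hat f(\Lambda)|^2\le\tfrac32\,3^{-r}.$$
For $j>i$, the same bound holds for $\hat g$. By Cauchy–Schwarz, each inner sum in the covariance has modulus at most $2\cdot3^{-r/2}$. □

**Lemma A.3.** *Let $g:\mathrm{Hom}(\mathbb F^D,H)\to[0,1]$, and let $\lambda$ be a uniform linear functional on $H$. Let $\bar g(\lambda)$ be the average of $g$ over the maps with range in $\ker\lambda$. Then*
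$$\mathbb E|\bar g(\lambda)-\hat g(0)|^2\le2\cdot3^{D-\dim H}.$$

**Proof.** The difference is the sum of $\hat g(\Lambda)$ over the nonzero maps $\Lambda=\lambda(\cdot)v$, $v\in\mathbb F^D$. There are fewer than $3^D$ such maps, and each nonzero $\Lambda$ arises from at most two functionals. Apply Cauchy–Schwarz and Parseval's identity. □

## Appendix B: Proofs of Lemmas 3.1, 3.2 and 4.1

**Proof of Lemma 3.1.** Put
$$r=\lceil(4b+2)\log T\rceil,\qquad D=200r^2,\qquad d=D+r+1.$$

*Step 1: a Markov chain on flags.* We use a version of the move-to-front chain on flags of Brown (2000), with weights that depend on depth. Let $\ell_t$ be i.i.d. copies of $\min(D,4r+G)$, where $G\ge1$ is geometric with success probability $1/(48r)$.

Given the flag $W(t-1)$, choose $y_t$ uniformly among the vectors of depth $\ell_t$. The nonzero members of $W(t)$ are the distinct spaces among
$$\operatorname{span}(y_t)+W_i(t-1),\qquad0\le i\le D.$$
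The rule commutes with $GL_D(\mathbb F)$, so the uniform law on flags is stationary. We use the two-sided stationary chain with this marginal. Its law is invariant under $GL_D(\mathbb F)$.

*Step 2: the sequence.* Take the variables $I_t$ of part (a). Let $\dots<\tau_0\le0<\tau_1<\dots$ be the times with $I_t=1$. Independently, take i.i.d. uniform keys $\Xi_k\in\mathbb F^d$ and independent copies $(y_t^k)_t$ of the chain, for $k\in\mathbb Z$. Given the keys, let the $A_k$ be independent uniform linear maps from $\mathbb F^D$ into
$$H_k=\{x\in\mathbb F^d:\ \Xi_k\cdot x\equiv\Xi_{k+1}\cdot x\equiv0\pmod3\}.$$
For $\tau_k\le t<\tau_{k+1}$, define
$$x_t=A_ky_t^k,\qquad\xi_t=I_t\,\Xi_k.$$

The construction does not depend in law on the time origin or the numbering of the blocks, so $O_t$ is stationary. In the situation of (b), the sample meets only blocks $0$ and $1$, and $\xi_\tau=\Xi_1$. This proves (b).

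Since $y_t^k\ne0$, the vector $x_t$ is uniform on $H_k$, given the keys and the sequence $(I_j)$. Its law given $(I_j)$ is therefore a fixed $GL_d(\mathbb F)$-invariant law, with mass at most $3^{2-d}$ at zero. This proves (a).

*Step 3: the flag seen by the future.* Consider the chain $y_t=y_t^0$, and write $W=W(0)$. Let $V_0=0$ and $V_t=\operatorname{span}(y_1,\dots,y_t)$. By induction, the nonzero members of $W(t)$, $t\ge1$, are the distinct spaces among
$$\operatorname{span}(y_{t'},\dots,y_t)\quad(1\le t'\le t),\qquad V_t+W_i\quad(0\le i\le D).\tag{B.1}$$
Thus $V_t\ne V_{t-1}$ exactly when $\ell_t>\dim V_{t-1}$. Almost surely, the successive values of $V_t$ form a flag $U$.

If the $k$th enlargement occurs at time $t$, put $n_k=\ell_t-k+1$. Let $w(k)$ be the $n_k$th smallest element of $\{1,\dots,D\}\setminus\{w(1),\dots,w(k-1)\}$. This is a variant of the $q$-shuffle of Gnedin and Olshanski (2010).

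We claim that $U_k$ is obtained from $U_{k-1}$ by adding a vector of $W$-depth $w(k)$. Suppose that this holds for the earlier indices. Then $U_{k-1}+W_i$ grows exactly at those $i$ outside $\{w(1),\dots,w(k-1)\}$. By (B.1), $y_t$ lies in $U_{k-1}+W_{w(k)}$ but not in $U_{k-1}+W_{w(k)-1}$, which proves the claim. Since the depths $w(k)$ are distinct,
$$\dim(W_i\cap U_j)=\#\{k\le j:w(k)\le i\}.\tag{B.2}$$

Let $\mathcal C=(\tau_1,(\ell_t)_{t\ge1},W,U)$. We next show that
$$\text{given }\mathcal C,\text{ the law of }(y_1,\dots,y_{\tau_1-1})\text{ is invariant under }G_U.\tag{B.3}$$
Condition on $\tau_1$, the depths and $W$, and take a time $t^*\ge\tau_1$ by which $V_t=\mathbb F^D$. This time can be chosen from $\tau_1$ and the depths alone. All possible sequences $(y_1,\dots,y_{t^*})$ are equally likely.

Apply $\Gamma\in G_U$ to a possible sequence with flag $U$. In (B.1), the spaces inside $V_t$ are mapped by $\Gamma$, and those containing $V_t$ are unchanged. At a step without enlargement, the depth is therefore preserved. At an enlargement, $\Gamma y_t\in\pm y_t+V_{t-1}$, which again has the required depth. So $\Gamma$ permutes the possible sequences with flag $U$, and (B.3) follows.

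*Step 4: the two flags are far apart.* The $n_k$ are independent, and $n_k$ has the law of $\ell_1-k+1$ given $\ell_1\ge k$. In particular,
$$\mathbb P(n_k\le3r)\le\frac{3r}{48r}=\frac1{16}\qquad(k\le D-4r).$$
Fix $n\le D-4r$. We show that, except with probability $4^{-r}$,
$$\#\{k\le n:w(k)\le n\}\le(n-r)^+.\tag{B.4}$$

If $n<2r$, then $w(k)\ge n_k>n$ for all $k\le n$, so the count is zero.

Let $n\ge2r$, and let $e_k$ be the number of elements of $\{1,\dots,n\}$ outside $\{w(1),\dots,w(k)\}$. Then $w(k)\le n$ exactly when $n_k\le e_{k-1}$. If (B.4) fails, then $e_n<r$, and fewer than $r$ indices $k\le n$ have $w(k)>n$. Hence at least $r$ of the indices $k\in(n-2r,n]$ satisfy
$$n_k\le e_{k-1}\le e_n+2r<3r.$$
This has probability at most $\binom{2r}r16^{-r}\le4^{-r}$.

Next let $j_0=\dim V_{\tau_1-1}$. If $j_0>D-5r$, then $\ell_t>D-5r$ for some $1\le t<\tau_1$. Since $\mathbb E\tau_1=T$,
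$$\mathbb P(j_0>D-5r)\le T\Big(1-\frac1{48r}\Big)^{D-9r}\le Te^{-3r}.$$

Suppose that $j_0\le D-5r$ and that (B.4) holds for all $n\le D-4r$. Then $W$, $U$ and $j_0$ satisfy the hypothesis of Lemma A.2. Indeed, for $\max(i,j)\le D-4r$ we use (B.2) and (B.4). For $i>D-4r$ we use $\dim(W_i\cap U_j)\le j_0<i-r$. The hypothesis therefore fails with probability at most $D4^{-r}+Te^{-3r}$.

*Step 5: dependence at lag one.* Let $E_-\in\sigma(O_t:t\le0)$ and $E_+\in\sigma(O_t:t\ge1)$. The variable $\mathcal C$ is independent of $(\Xi_0,\Xi_1,A_0)$. By the Markov property, $E_-$ and $E_+$ are conditionally independent given $(\mathcal C,\Xi_0,\Xi_1,A_0)$. Their conditional probabilities have the forms
$$f(\Xi_0,A_0,W)\qquad\text{and}\qquad g(\Xi_1,A_0,\mathcal C).$$
We define $f$ and $g$ for every linear map $A:\mathbb F^D\to\mathbb F^d$ by substituting $A$ for $A_0$ in the construction.

Invariance of the chain gives $f(\Xi_0,A\Gamma,W)=f(\Xi_0,A,\Gamma W)$ for all $\Gamma\in GL_D(\mathbb F)$. So $f$ is $G_W$-invariant, and its average over $\mathrm{Hom}(\mathbb F^D,H_0)$ does not depend on $W$. By (B.3), $g$ is $G_U$-invariant. It depends on $A$ only through the restriction to $U_{j_0}$.

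Put $F_\pm=\mathbb P(E_\pm\mid\Xi_0,\Xi_1)$. Applying Lemma A.2 conditionally on $(\mathcal C,\Xi_0,\Xi_1)$, and using Step 4, gives
$$|\mathbb P(E_-\cap E_+)-\mathbb EF_-F_+|\le2D^23^{-r/2}+D4^{-r}+Te^{-3r}.$$

Now fix $\Xi_1$ and average $g$ over $\mathcal C$. Apply Lemma A.3 with $H=\Xi_1^\perp$, whose dimension is at least $D+r$, and with the functional induced by $\Xi_0$. It shows that $F_+$ is within $\sqrt2\cdot3^{-r/2}$ in $L^2$ of a $[0,1]$-valued function of $\Xi_1$ alone. In the same way, $F_-$ is that close to a function of $\Xi_0$ alone. The two keys are independent, so $|\mathrm{Cov}(F_-,F_+)|\le3\cdot3^{-r/2}$. Altogether, for large $T$,
$$\alpha_O(1)\le(2D^2+3)3^{-r/2}+D4^{-r}+Te^{-3r}\le T^{-2b}.$$
Since $\alpha_O$ is nonincreasing, this proves (c) for $n<T^2$.

*Step 6: long lags.* On $\{\tau_2\le n\}$, the observations from time $n$ on are functions of $(I_t)_{t\ge1}$ and $(\Xi_k,A_k,y^k)_{k\ge2}$. These variables are independent of $(O_t)_{t\le0}$. Hence
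$$\alpha_O(n)\le\mathbb P(\tau_2>n)\le(1+n/T)e^{-(n-1)/T}.$$
For $n\ge T^2$ we have $n/T\ge\sqrt n$. The bound is then at most $(n+1)^{-b}$, once $T$ is large. □

**Proof of Lemma 3.2.** Claims lie in $[0,8]$ outside signal periods and in $[0,12B]$ in signal periods. Their $L^s$ norms are at most $8+12BT^{-1/s}\le20$, which gives (A1).

The vector $X_t$ is a function of $O_{t-1},O_t,\eta_{t-2},\eta_{t-1},\eta_t$ and $N_t$. At lags $k\ge3$, past and future involve disjoint sets of the independent variables $\eta$ and $N$. Integrating these out gives $\alpha(k)\le\alpha_O(k-1)\le k^{-b}$. For $k\le2$, (A2) holds because $M\ge2^b$.

Test and mirror periods have equal probabilities. By Lemma 3.1(a) their contributions to $\mathbb EY_t$ cancel, so $\|\mathbb EY_t\|_\infty\le B/T$. The table gives $5\le\mathbb ES_t\le7$. Thus $\Psi(\mathbf 0)=-\Psi(\mathbf 1)=0.05\,p\,\mathbb ES_t\ge p/4$, which gives (A4).

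For $c\in\aleph_P$, (3.2) gives $|a/m-1|\le B/T\le1/2$. The loss is $(a/m)N_t$ plus an independent variable with finitely many values. It therefore has a continuously differentiable density, bounded together with its derivative by $100$. Ordinary periods contribute a density that is positive on an open interval, with mass exceeding $\max(\alpha,1-\alpha)$. The $\alpha$-quantile must lie in that interval, which gives (A3). □

**Proof of Lemma 4.1.** By Lemma A.1,
$$\epsilon_T:=\sup_c\frac{|\hat\Psi(c)-\Psi(c)|}p\le\frac{\|\bar X-\mu\|}{\sqrt p}=O_u(T^{-1/2}).$$
This bounds the profit error. With probability tending to one uniformly, $\epsilon_T\le1/(2M)$ and $\mathsf E_T\rho\le M+2$. We work on this event.

By (A4), any point of $\aleph_P$ can be moved into $\hat\aleph_P$ by going a fraction at most $2M\epsilon_T$ of the way to $\mathbf 0$ or $\mathbf 1$. The same holds with the two sets exchanged. Such a move changes $z$ by at most $2M\epsilon_T$ in norm.

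For fixed $c$, compare a minimizing $q$ with $q=0$. Using (2.2), we get
$$\frac qp\le\frac1{1-\alpha}\Big(\mathsf E_T\rho+\bar h\int|u|K(u)\,du\Big),$$
and likewise with $\mathsf E$ for the population problem. Thus minimizers exist and lie in a ball of fixed radius $C_0$.

Move $z_0$ into the empirical feasible set. Optimality of $\hat z$ and the Lipschitz bound give
$$\langle\mathsf E_Tg_0,\hat z-z_0\rangle+\mathsf E_T\mathcal B(\hat z)=\mathsf E_Tf(\hat z)-\mathsf E_Tf(z_0)\le C\epsilon_T.$$
By dominated convergence, $\mathsf Ef$ has gradient $\mathsf Eg_0$ at $z_0$. Move $\hat z$ into the true feasible set. The first-order condition at $z_0$ gives
$$\langle\mathsf Eg_0,\hat z-z_0\rangle\ge-C\epsilon_T.$$

Lemma A.1 shows that $\|(\mathsf E_T-\mathsf E)g_0\|$ and $(\mathsf E_T-\mathsf E)f(z_0)$ are $O_u(T^{-1/2})$. Since $\mathcal B\ge0$, the last two displays imply that
$$\mathsf E_T\mathcal B(\hat z),\qquad\langle\mathsf Eg_0,\hat z-z_0\rangle,\qquad\mathsf E_Tf(\hat z)-\mathsf Ef(z_0)$$
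are all $O_u(T^{-1/2})$.

Finally, by (2.2),
$$\mathrm{Reg}(\hat c)\le\mathsf Ef(\hat z)-\mathsf Ef(z_0)+C\bar h=\mathsf E\mathcal B(\hat z)+C\bar h+O_u(T^{-1/2}).$$
The function $R/p$ is $C$-Lipschitz in $c/\sqrt p$. Moving $\hat c$ into $\aleph_P$ therefore gives $\mathrm{Reg}(\hat c)\ge-C\epsilon_T$. □

## References

Andrews, D.W.K., Pollard, D., 1994. An introduction to functional central limit theorems for dependent stochastic processes. *International Statistical Review* 62, 119–132.

Bartlett, P.L., Mendelson, S., 2002. Rademacher and Gaussian complexities: risk bounds and structural results. *Journal of Machine Learning Research* 3, 463–482.

Ben Hariz, S., 2005. Uniform CLT for empirical process. *Stochastic Processes and their Applications* 115, 339–358.

Brown, K.S., 2000. Semigroups, rings, and Markov chains. *Journal of Theoretical Probability* 13, 871–938.

Burla, T., Livni, R., 2026. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350.

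Chen, S.X., 2008. Nonparametric estimation of expected shortfall. *Journal of Financial Econometrics* 6, 87–107.

Davydov, Yu.A., 1968. Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and its Applications* 13, 691–696.

Dedecker, J., Kroll, M., Merlevède, F., Wendler, M., 2026. The empirical process of strongly mixing data. arXiv:2612.26461.

Dehling, H., Philipp, W., 1982. Almost sure invariance principles for weakly dependent vector-valued random variables. *Annals of Probability* 10, 689–701.

Feldman, V., 2016. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *Advances in Neural Information Processing Systems* 29.

Fernandes, M., Guerre, E., Horta, E., 2021. Smoothing quantile regressions. *Journal of Business & Economic Statistics* 39, 338–357.

Gnedin, A., Olshanski, G., 2010. q-exchangeability via quasi-invariance. *Annals of Probability* 38, 2103–2135.

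Mulumudi, D.K., Manupriya, P., Aminian, G., Raj, A., 2026. On the generalization and robustness in Conditional Value-at-Risk. arXiv:2602.18053.

Rockafellar, R.T., Uryasev, S., 2002. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance* 26, 1443–1471.

Scaillet, O., 2004. Nonparametric estimation and sensitivity analysis of expected shortfall. *Mathematical Finance* 14, 115–129.

Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K., 2009. Stochastic convex optimization. *Conference on Learning Theory*.

Shalev-Shwartz, S., Shamir, O., Sridharan, K., 2011. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing* 40, 1623–1646.

Steinwart, I., Hush, D., Scovel, C., 2009. Learning from dependent observations. *Journal of Multivariate Analysis* 100, 175–194.

Sun, H., Weng, C., Zhang, Y., 2017. Optimal multivariate quota-share reinsurance: a nonparametric mean-CVaR framework. *Insurance: Mathematics and Economics* 72, 197–214.

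Tan, K.S., Weng, C., 2014. Empirical approach for optimal reinsurance design. *North American Actuarial Journal* 18, 315–342.

Yu, B., 1994. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability* 22, 94–116.
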